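# Which Modes of a Nonnegative Tensor Can Be Compressed Together?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tucker compression replaces a large tensor by a small core. For a real tensor, all modes can be reduced at once to the ranks of their unfoldings. Alexandrov, DeSantis, Manzini and Skau found a $4\times4\times3$ tensor for which the nonnegative analogue fails. We study how far the failure can go for exact decompositions, with nonnegative core and factors, of tensors of fixed order $d\ge3$ and large side $n$. If $d-1$ modes can be compressed together, then so can all $d$, at polynomial cost. We show that this is the only nontrivial constraint.

Take any family of sets of at most $d-2$ modes that contains the singletons and is closed under subsets. We construct tensors in which each set in the family can be compressed to size $(\log n)^{O(1/\varepsilon)}$, while every other set retains a core dimension of at least $n^{1-\varepsilon}$. An explicit variant has bounded nonnegative multirank and a lower bound of order $\sqrt n$. For three-way tensors of nonnegative multirank $(3,3,3)$, we prove that the worst-case core side and nonnegative rank are both $\Theta(\sqrt n)$.

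## 1. Introduction

Large multi-way datasets are often compressed before latent features are extracted from them. In the Tucker format the compression can be planned one mode at a time, because the ranks of the unfoldings are attained together by a single core. Nonnegative data call for a nonnegative Tucker decomposition (nnTD). It is then tempting to read the core dimensions from the nonnegative ranks of the unfoldings, which form the *nonnegative multirank* [1, 2].

Cohen, Comon and Gillis [3] studied when an nnTD preserves the nonnegative rank. In their work on nnCANDELINC, Alexandrov, DeSantis, Manzini and Skau [1] exposed a more basic obstacle: a *minimal* nnTD, whose core dimensions equal the nonnegative multirank, need not exist. In their example two modes can each be reduced from four to three, but not both. This leaves open whether a moderately larger core always suffices, and which groups of modes can conflict.

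Related gaps are known in other settings. Draisma, Kushilevitz and Weinreb [4] constructed $n\times n\times n$ supports that need $\Omega(n)$ boxes to cover, although $O(\log n)$ rectangles cover each unfolding. Those zero-one unfoldings have full rank. Part [5] showed that a $2\times\dots\times2$ tensor, which counts violated parity constraints minus a constant, can have nonnegative rank exponential in its order while all flattenings have polynomial nonnegative rank. Modes of size two give no bound on Tucker cores.

For matrices, Kwan, Sauermann and Zhao [6] obtained rank $n^{o(1)}$ with nonnegative rank $n^{1-o(1)}$. It is also known that subtracting a constant can greatly increase the nonnegative rank [7, 8]. These bounds do not apply directly here, since all our unfoldings must have small nonnegative rank.

In this work we answer both questions for exact decompositions of fixed order $d\ge 3$ and large side $n$. Section 2 defines the joint multirank of a set of modes and the *admissible* families of such sets (Definitions 2.2 and 2.4).

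In Section 3 we realize every admissible family by explicit tensors of bounded nonnegative multirank. The sets in the family attain their multiranks together, and every other set needs a core dimension $\Omega(\sqrt n)$ (Theorem 3.4). For three-way tensors, unbounded cores first occur at multirank $(3,3,3)$, and there the order $\sqrt n$ is optimal (Theorem 3.7).

In Section 4 we allow polylogarithmic multirank and, by a probabilistic construction, raise the lower bound to $n^{1-\varepsilon}$ for any fixed $\varepsilon>0$ (Theorem 4.5). This is close to no compression at all. It also classifies the families of sets of modes that can be compressed to polylogarithmic size (Corollary 4.6).

## 2. Joint Multiranks of Real and Nonnegative Tensors

Notation and the standard facts that we use are collected in the Appendix. A real tensor $\mathcal X$ has a Tucker decomposition with core dimensions $r_i=\operatorname{rank}(\operatorname{unfold}_i(\mathcal X))$ for all $i$ at once [1, Section 2]. Thus no set of modes is harder to compress than its worst member. We now measure the departure from this behavior in the nonnegative case.

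**Definition 2.1.** An *nnTD* of $\mathcal X\in\mathbb R_+^{N_1\times\dots\times N_d}$ is an identity
$$\mathcal X=\mathcal G\times_1F^{(1)}\cdots\times_dF^{(d)},\qquad \mathcal G\in\mathbb R_+^{r_1\times\dots\times r_d},\quad F^{(i)}\in\mathbb R_+^{N_i\times r_i}.$$
The *$i$-th nonnegative multirank* is $\mu\mathrm{rank}_{+,i}(\mathcal X)=\operatorname{rank}_+(\operatorname{unfold}_i(\mathcal X))$.

**Definition 2.2.** For $T\subset[d]$, the *joint multirank* $\mu_T(\mathcal X)$ is the minimum of $\max_{i\in T}r_i$ over all nnTDs of $\mathcal X$. We put $\mu_\emptyset=0$.

The modes outside $T$ may be left uncompressed. A tensor of side $n$ always has $\mu_T\le n$.

**Proposition 2.3.** *We have $\mu_{\{i\}}(\mathcal X)=\mu\mathrm{rank}_{+,i}(\mathcal X)$, and $\mu_T(\mathcal X)\le\mu_{T'}(\mathcal X)\le\operatorname{rank}_+(\mathcal X)$ for $T\subset T'$. If $|T|=d-1$, then $\operatorname{rank}_+(\mathcal X)\le\mu_T(\mathcal X)^{d-1}$.*

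*Proof.* Every nnTD factors each unfolding. Conversely, a nonnegative factorization of one unfolding is an nnTD with identity matrices in the other modes. Monotonicity is immediate, and a nonnegative polyadic decomposition is an nnTD with diagonal core. Finally, after the factor outside $T$ is absorbed into the core, each choice of core indices in $T$ contributes one nonnegative rank-one term. ∎

So compressing $d-1$ modes compresses all of them, up to a fixed power. This motivates the next definition.

**Definition 2.4.** A family $\mathcal K$ of subsets of $[d]$ is *admissible* if it is closed under subsets, contains all singletons, and has no member with more than $d-2$ elements.

For $d=3$, the only admissible family consists of the empty set and the singletons. In general, a minimal nonmember $S$ of an admissible family satisfies $2\le|S|\le d-1$.

### 2.1. Pair Sums

For $2\le |S|\le d-1$, let $P$ be the set of pairs $(i,j)$ with $i<j$ that meet $S$, and let $p=|P|$. An *$S$-pair sum* is a tensor
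$$\mathcal Y(x_1,\dots,x_d)=\sum_{(i,j)\in P}R^{ij}(x_i,x_j)-1,\tag{1}$$
where all entries of the matrices $R^{ij}$ are at least $1$. Fix nonnegative factorizations of these matrices. The pair sum has *width at most $w$* if, in each mode, the factorizations use at most $w$ distinct vectors, always counting the all-ones vector.

**Lemma 2.5.** *Let $\mathcal K$ be admissible, with $\nu$ minimal nonmembers. For each such $S$, let $\mathcal Y_S$ be an $S$-pair sum of side $\lfloor n/\nu\rfloor$ and width at most $w$. Let $\mathcal X$ be their direct sum, padded with zeros to side $n$. Then*
$$\mu_T(\mathcal X)\le\nu w\quad(T\in\mathcal K),\qquad \mu_T(\mathcal X)\ge\min_S\mu_S(\mathcal Y_S)\quad(T\notin\mathcal K).$$

*Proof.* Let $T\in\mathcal K$ and fix $S$. Since $S\not\subset T$ and $|T|\le d-2$, some pair $(i,j)\in P$ avoids $T$. The function $R^{ij}-1$ is nonnegative and constant in the modes of $T$. Expanding the other terms of (1) gives an nnTD of $\mathcal Y_S$ with at most $w$ columns in each mode of $T$, and identity factors elsewhere. The direct sum of these nnTDs proves the first bound.

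If $T\notin\mathcal K$, then $T$ contains some $S$. Deleting rows of the factors turns an nnTD of $\mathcal X$ into one of $\mathcal Y_S$ with the same core. ∎

It remains to find pair sums of small width with large $\mu_S$.

## 3. Tensors of Bounded Nonnegative Multirank

**Example 3.1.** Let $n\ge3$ and $\tau_k=2^{n^{2k}}$ for $k\in[n]$. For $x_1,\dots,x_d\in\{\tau_1,\dots,\tau_n\}$, put
$$\mathcal Y_S(x)=\sum_{(i,j)\in P}\frac12\Big(\frac{x_i}{x_j}+\frac{x_j}{x_i}\Big)-1.\tag{2}$$
This is a pair sum of width three, with vectors $1/x_i$, $1$ and $x_i$ in mode $i$. Their coefficients are nonzero Laurent polynomials in the other variables, with no monomial in common. Monomials with exponents in $\{-1,0,1\}$ are linearly independent on our grid. Hence every unfolding has rank three, and by the proof of Lemma 2.5 it has nonnegative rank three.

For $d=3$, all three choices of $S$ give the same positive symmetric tensor,
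$$\mathcal Y(x,y,z)=x\cdot\frac{y+z}{2yz}+\frac{(y-z)^2}{2yz}+\frac1x\cdot\frac{y+z}{2}.\tag{3}$$

### 3.1. A Square Root Lower Bound

Let $\eta=d^{-2}$, and let $U$ be the $n\times3$ matrix with rows $(1/\tau_k,1,\tau_k)$. We call an index $k$ *free* for $F\in\mathbb R_+^{n\times r}$ if some $c\in\mathbb R^n$ satisfies
$$F^\top c\ge0,\qquad U^\top c=(\eta/\tau_k,\;1,\;\eta\tau_k)^\top .$$
Such a $c$ looks nonnegative to the columns of $F$, although no probability distribution has these moments.

The next lemma follows the parameter count of Fiorini, Rothvoß and Tiwary [9]. Rapid growth replaces algebraic independence, through a pigeonhole argument in the manner of Strassen [10].

**Lemma 3.2.** *If $n$ is large in terms of $d$, then all but at most $3(r+3)^2+6$ indices are free for any $F\in\mathbb R_+^{n\times r}$.*

*Proof.* Let $Z$ be a square matrix of order $r+3$ with the same kernel as $[\,U\mid-F\,]$. Suppose that $1<k<n$ and $k$ is not free. We first show that some quotient of two minors of $Z$ has absolute value within a factor $2d^2$ of $\tau_k$.

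By Farkas' lemma there are $\ell=(\ell_-,\ell_0,\ell_+)$ and $\lambda\ge0$ with
$$U\ell=F\lambda,\qquad \eta\ell_-/\tau_k+\ell_0+\eta\ell_+\tau_k<0 .$$
The cone $\{(\ell,\lambda):U\ell=F\lambda,\ \lambda\ge0\}$ is pointed because $U$ has rank three. We may therefore take $(\ell,\lambda)$ on an extreme ray. Keep the three columns of $Z$ belonging to $\ell$ and those in the support of $\lambda$. This submatrix has a one-dimensional kernel, so by Cramer's rule the entries of $\ell$ are proportional to signed minors of $Z$.

Put $A=\ell_-/\tau_k$ and $B=\ell_+\tau_k$. Since $U\ell\ge0$, we have $\eta(A+B)<-\ell_0\le A+B$. Thus $\ell_0<0$, and after scaling to $\ell_0=-1$ we get $1\le A+B<d^2$.

Rows $k-1$ and $k+1$ of $U\ell\ge0$ give
$$A>-(\tau_{k-1}/\tau_k)^2B,\qquad B>-(\tau_k/\tau_{k+1})^2A.$$
Hence $A+B\ge\frac34\max(A,B)$, and $\frac12\le\max(A,B)\le2d^2$. One of $|\ell_-/\ell_0|=|A|\tau_k$ and $|\ell_0/\ell_+|=\tau_k/|B|$ is the required quotient.

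Now let $v=(r+3)^2$ and $M=3v+5$. If the lemma fails, there are nonfree indices $1<k_1<\dots<k_M<n$. Write the corresponding quotients as $y_j=P_j(Z)/Q_j(Z)$. As $M\le n$, the minors $P_j,Q_j$ are integer polynomials in $v$ variables, of degree at most $n$, whose coefficients have absolute sum at most $n^n$.

To each $\Gamma\subset\{0,\dots,n-1\}^M$ associate the polynomial
$$\sum_{\gamma\in\Gamma}\ \prod_{j=1}^MP_j^{\gamma_j}Q_j^{\,n-1-\gamma_j}.$$
Its degree is less than $n^3$, and its coefficients have absolute value at most $n^{n^3}$. The number of such polynomials is at most
$$(2n^{n^3}+1)^{n^{3v}}\le2^{n^{3v+4}}<2^{n^M}.$$
So two sets $\Gamma$ give the same polynomial. Subtracting, evaluating at $Z$ and dividing by $\prod_jQ_j(Z)^{n-1}$ yields a nontrivial relation
$$\sum_\gamma\epsilon_\gamma y^\gamma=0,\qquad\epsilon_\gamma\in\{-1,0,1\}.\tag{4}$$

However, $\log|y_j|$ differs from $n^{2k_j}$ by at most $\log(2d^2)$, and $(n-1)\sum_{i<k}n^{2i}\le n^{2k}/(n+1)$. For large $n$ it follows that $|y_j|\ge2\prod_{i<j}|y_i|^{n-1}$ for every $j$. Order the monomials lexicographically, starting from the last exponent. Each is then at least twice its predecessor in absolute value. The largest term in (4) exceeds the sum of the others, a contradiction. ∎

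**Proposition 3.3.** *For large $n$, every nnTD of the tensor (2) satisfies*
$$\sum_{i\in S}\big(3(r_i+3)^2+6\big)\ge n.$$
*In particular, $\mu_S(\mathcal Y_S)=\Omega(\sqrt n)$.*

*Proof.* Otherwise some $k$ is free for every $F^{(i)}$ with $i\in S$. Contract these modes with the corresponding vectors $c$, and set $x_j=\tau_k$ in the other modes. The nnTD shows that the result is nonnegative. In (2), each pair contributes $\eta$ or $\eta^2$, so the result is at most $p\eta-1<0$. ∎

**Theorem 3.4.** *Fix $d\ge3$ and an admissible family $\mathcal K$ with $\nu$ minimal nonmembers. For every large $n$ there is an explicit rational nonnegative $d$-way tensor $\mathcal X$ of side $n$ and nonnegative multirank $(3\nu,\dots,3\nu)$ such that*
$$\mu_T(\mathcal X)=3\nu\quad(\emptyset\ne T\in\mathcal K),\qquad\mu_T(\mathcal X)=\Omega(\sqrt n)\quad(T\notin\mathcal K).$$

*Proof.* Apply Lemma 2.5 to the tensors (2), and use Proposition 3.3. Ranks of unfoldings add under direct sums, so every core dimension is at least $3\nu$. ∎

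Thus the modes of $T$ attain their multiranks in one nnTD exactly when $T\in\mathcal K$.

### 3.2. The Worst Case for Multirank (3,3,3)

We now restrict to three-way tensors and show that (3) is extremal in two senses. First, none of its multiranks can be lowered without making the core bounded.

**Proposition 3.5.** *If the first unfolding of a nonnegative three-way tensor $\mathcal X$ has rank at most two, then $\operatorname{rank}_+(\mathcal X)\le2\,\mu\mathrm{rank}_{+,2}(\mathcal X)$.*

*Proof.* The slices $\mathcal X_{i,:,:}$ generate a pointed cone of dimension at most two, so two of them generate it. Each slice is a submatrix of the second unfolding. ∎

Second, the exponent $1/2$ cannot be raised. This rests on a matrix lemma. The idea of sharing rank-one terms among rescaled blocks comes from the polygon bounds of Shitov [11] and of Kwan, Sauermann and Zhao [6].

**Lemma 3.6.** *Let $R$ have $n$ rows, nonnegative rank at most two, and all entries at least $1$. Then $\operatorname{rank}_+(R-\frac12)=O(\sqrt n)$.*

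*Proof.* Write $R_{ik}=a_i\alpha_k+b_i\beta_k$. A bound on the nonnegative rank passes to limits, so we may increase these numbers slightly and assume that they are positive.

*Separating the rows.* Round each $a_i$ and $b_i$ down to an integer power of $4/3$. Keep one copy of each coordinatewise minimal pair $(a_i,b_i)$. Every original row is a retained row plus a nonnegative combination of the vectors $\alpha$ and $\beta$, so this costs two rank-one terms.

Sort the retained rows so that $a_i$ increases and $b_i$ decreases. The ratio $\kappa_i=a_i/b_i$ grows by a factor of at least $16/9$ at each step. Taking every eighth row gives eight groups, and it suffices to treat one. We may thus assume
$$\kappa_{i+1}\ge64\kappa_i,\qquad a_i\alpha_k+b_i\beta_k\ge\tfrac34 .$$
Put $\phi_i(\alpha,\beta)=a_i\alpha+b_i\beta-\frac12$.

*Blocks.* Let $w=\lceil\sqrt n\rceil+1$. Cut the rows into consecutive blocks $B_1,\dots,B_L$ of length $w$, the first and last possibly shorter. Let $\kappa_l^-$ and $\kappa_l^+$ be the extreme ratios in $B_l$. A column $(\alpha,\beta)$ *belongs to block $l$* if $\kappa_l^-\le\beta/\alpha\le\kappa_l^+$, omitting the lower bound for $l=1$ and the upper bound for $l=L$.

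A column that belongs to no block does belong to one after all cuts are moved by one row. At the cost of a factor two, we assume that every column belongs to a block.

Let $i^-$ and $i^+$ be the rows just before and just after $B_l$. Define a polyhedron $\Pi_l$ by $\alpha,\beta\ge0$ and
$$\beta\le\kappa_l^+\alpha,\quad a_{i^+}\alpha\ge\tfrac23\quad(\text{if }l<L),\qquad\beta\ge\kappa_l^-\alpha,\quad b_{i^-}\beta\ge\tfrac23\quad(\text{if }l>1).$$
It contains the columns of block $l$. Indeed, these satisfy $b_{i^+}\beta\le a_{i^+}\alpha/64$, so $a_{i^+}\alpha\ge\frac34\cdot\frac{64}{65}$. The argument for $i^-$ is symmetric.

Set $g_l=8\kappa_l^+$, so that $g_l\le\kappa_{l+1}^-/8$. On $\Pi_l$, for $i\in B_l$, we have
$$\begin{aligned}\phi_j&\ge a_j\alpha/4,&\phi_i&\le g_lb_i\alpha/4&&\text{if $j$ lies after }B_l,\\ \phi_j&\ge b_j\beta/4,&\phi_i&\le a_i\beta/(4g_{l-1})&&\text{if $j$ lies before }B_l.\end{aligned}\tag{5}$$

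*Weights.* Choose positive numbers $\omega_i$ with $\omega_{i+w}/\omega_i=a_{i+w}/(g_lb_i)$ for $i\in B_l$. If $i\in B_l$ and $j\in B_{l'}$ are congruent modulo $w$, with $l<l'$, then
$$\frac{\omega_j}{\omega_i}=\frac{a_j}{g\,b_i},\qquad g=\frac{g_lg_{l+1}\cdots g_{l'-1}}{\kappa_{i+w}\kappa_{i+2w}\cdots\kappa_{j-w}} .$$
The numbers in the numerator and denominator interlace, so $g_l\le g\le g_{l'-1}$. Together with (5), this gives
$$\phi_j\ge\frac{\omega_j}{\omega_i}\phi_i\quad\text{on }\Pi_l,\qquad\text{whenever }i\in B_l\text{ and }j\equiv i\pmod w.\tag{6}$$

*The factorization.* In a column of block $l$, subtract from row $j$ the right side of (6), where $i$ is the row of $B_l$ congruent to $j$. Subtract nothing if there is no such row. The subtracted entries form $w$ nonnegative rank-one matrices, one for each residue.

By (5) and (6), what remains in row $j$ is an affine function that is nonnegative on $\Pi_l$. By Farkas' lemma it is a nonnegative combination of $1$ and the at most six functions defining $\Pi_l$. Each block of columns therefore needs at most seven further terms. The total is $w+7L=O(\sqrt n)$. ∎

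**Theorem 3.7.** *If $\mathcal X\in\mathbb R_+^{n\times n\times N}$ has first and second nonnegative multiranks at most three, then $\operatorname{rank}_+(\mathcal X)=O(\sqrt n)$, uniformly in $N$. Among $n\times n\times n$ tensors of nonnegative multirank $(3,3,3)$, the largest values of $\operatorname{rank}_+$, and of $\mu_T$ for each $T$ with $|T|\ge2$, are $\Theta(\sqrt n)$.*

*Proof.* The second statement follows from the first, Proposition 2.3, and Proposition 3.3 applied to (3). For the first, Proposition 3.5 lets us assume that both unfoldings have rank three.

The slices $\mathcal X_{i,:,:}$ then lie in a cone generated by three nonnegative matrices, which form a basis of their span. After normalization, the nonzero slices are points of a triangle. Move each side of the triangle inward, parallel to itself, until it meets one of these points. The new triangle is covered by the triangle of the three contact points and by three corner triangles, all possibly degenerate. Each of the four has two contact points among its vertices.

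Consequently the first indices split into at most four classes with the following property. There are $c^0,c^1,c^2\in\mathbb R^n$, with $c^1,c^2$ coordinate vectors, such that the matrices $\sum_{i'}c^a_{i'}\mathcal X_{i',:,:}$ are nonnegative, and slice $i$ of the class is their combination with coefficients $x_{ia}\ge0$. Do the same in the second mode, with vectors $e^b$ and coefficients $y_{jb}$.

It suffices to treat one of the at most sixteen pairs of classes. There,
$$\mathcal X_{ijk}=\sum_{a,b=0}^2x_{ia}y_{jb}L_{ab}(k),\qquad L_{ab}(k)=\sum_{i',j'}c^a_{i'}e^b_{j'}\mathcal X_{i'j'k}.$$
If $(a,b)\ne(0,0)$, then $L_{ab}\ge0$, since one of the two vectors is a coordinate vector. Moreover,
$$\sum_ax_{ia}L_{a0}(k)=\sum_{j'}e^0_{j'}\mathcal X_{ij'k}\ge0,\tag{7}$$
and likewise $\sum_by_{jb}L_{0b}(k)\ge0$. Splitting the term $L_{00}$ in half gives
$$\mathcal X_{ijk}=\sum_{a,b=1}^2x_{ia}y_{jb}L_{ab}(k)+y_{j0}A_{ik}+x_{i0}B_{jk},$$
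where $A_{ik}=x_{i1}L_{10}(k)+x_{i2}L_{20}(k)+\frac12x_{i0}L_{00}(k)$ and $B$ is defined symmetrically.

The rows of $A$ with $x_{i0}=0$ have nonnegative rank at most two. The columns with $L_{00}(k)\ge0$ have nonnegative rank at most three. Divide the remaining rows by $x_{i0}$ and the remaining columns by $-L_{00}(k)$. By (7), the result is a matrix $R-\frac12$ as in Lemma 3.6. Hence $\operatorname{rank}_+(A)=O(\sqrt n)$, and the same holds for $B$. ∎

## 4. Tensors of Polylogarithmic Nonnegative Multirank

We return to order $d$ and construct pair sums with $\mu_S$ close to $n$. Relabel the modes so that $S=[s]$. Then every $(i,j)\in P$ has $i\le s$. Throughout, $n\ge3$ and $k$ is an integer that is large in terms of $d$.

We test an nnTD against a signed function built from an inconsistent parity system. The function is Grigoriev's [12]. The decomposition into cells and the use of decaying coefficients follow [7, 13, 14]. The additional task here is to treat several modes in succession, charging each one only for the columns of its own factor matrix.

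### 4.1. The Construction

Let $h$ be the expansion constant from Appendix B, and let $t$ be the least even integer with $t\ge8k/h$. Take a cubic expander on $[t]$ with edge set $E$, and put $m=|E|$. Then $t,m=\Theta(k)$, the graph is connected, and edge boundaries satisfy $|\partial A|\ge2k$ whenever $t/4\le|A|\le t/2$. With $\mathcal A=\{A\subset[t]:|A|<t/4\}$, it follows that
$$A,A'\in\mathcal A\ \text{ and }\ |\partial(A\triangle A')|<2k\quad\Longrightarrow\quad A\triangle A'\in\mathcal A.\tag{8}$$

For $u\in\{\pm1\}^E$, define
$$\chi_A(u)=(-1)^{|A\cap\{1\}|}\prod_{e\in\partial A}u_e,\qquad\rho=\sum_{a=1}^t\frac{1-\chi_{\{a\}}}2,\qquad\psi=\sum_{A\in\mathcal A}\chi_A .$$

**Lemma 4.1.** *(a) We have $1\le\rho\le t$ and $|\psi|\le2^t$. For uniform $u$, $\mathbb E\psi=1$ and $\mathbb E\psi\rho=0$.*

*(b) Fix the signs $u_e$ for $e\in I$, where $|I|<k$, and expand $\psi=\sum_{J\subset E\setminus I}c_J\prod_{e\in J}u_e$. Then $\sum_J|c_J|\le2^t$, and $|c_J|\le c_\emptyset$ whenever $|J|\le k$.*

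*Proof.* We have $\chi_A\chi_{A'}=\chi_{A\triangle A'}$ and $\chi_{[t]}=-1$. So some $\chi_{\{a\}}$ equals $-1$, and $\rho\ge1$. By connectivity, $\mathbb E\chi_A=0$ unless $A$ is $\emptyset$ or $[t]$. Thus $\mathbb E\psi=\mathbb E\psi\chi_{\{a\}}=1$, which proves (a).

By (8), $\mathcal A_I=\{A\in\mathcal A:\partial A\subset I\}$ is a group under $\triangle$. The character sum $c_\emptyset=\sum_{A\in\mathcal A_I}\chi_A$ is therefore $0$ or $|\mathcal A_I|$. If $|J|\le k$, then $|I\cup J|<2k$, and (8) shows that $\{A\in\mathcal A:\partial A\setminus I=J\}$ is empty or a coset of $\mathcal A_I$. Hence $c_J\in\{0,\pm c_\emptyset\}$. Finally, $\sum_J|c_J|\le|\mathcal A|\le2^t$. ∎

Let $Q$ be the least power of two with $Q\ge\max(m,n^{1/k})$, and identify $E$ with a subset of $\mathbb F_Q$. Let $V\subset\mathbb F_Q^E$ consist of the value vectors of $n$ distinct polynomials of degree less than $k$. Any $k$ coordinates determine a word of $V$. All modes are indexed by $V$.

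For each $(i,j)\in P$, $v\in V$ and $e\in E$, we will choose a *table* $\xi^{ij}_{v,e}:\mathbb F_Q\to\{\pm1\}$. For $x\in V^d$, put $u^{ij}_e(x)=\xi^{ij}_{x_j,e}(x_{i,e})$ and
$$\mathcal Y(x)=\sum_{(i,j)\in P}\rho(u^{ij}(x))-1,\qquad W(x)=\prod_{(i,j)\in P}\psi(u^{ij}(x)).\tag{9}$$
Each of the $t$ nonnegative summands of $\rho(u^{ij})$ depends on only three coordinates of $x_i$. Thus $\mathcal Y$ is an $S$-pair sum of width at most
$$1+(d-1)tQ^3=O(k^4n^{3/k}).\tag{10}$$

We use the parameters
$$\theta=(2mp)^{-p},\qquad H=8\lceil\log n\rceil\theta^{-2},\qquad\Lambda=4H^m.$$
A probability distribution on $V$ is *regular with fixed set $I\subset E$* if the subword $y_I$ is constant and, for every $J\subset E\setminus I$, each value of $y_J$ has probability at most $H^{-|J|}$. The following is the density-restoring partition of [13, 14].

**Lemma 4.2.** *Let $f$ be a nonnegative measure on $V'\subset V$, and let $0<\delta<1$. Then $V'$ splits into a remainder of mass at most $\delta f(V')$ and at most $H^m/\delta$ cells. Conditioning $f$ on a cell gives a regular distribution, and all words of the cell agree on its fixed set.*

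*Proof.* While the remaining mass exceeds $\delta f(V')$, condition on the remaining set. Choose an inclusion-maximal $I$ such that some value of $y_I$ has probability at least $H^{-|I|}$; the empty set qualifies. Remove the words with that value as a cell. Maximality gives regularity, and the cell has mass at least $\delta H^{-m}f(V')$. ∎

**Lemma 4.3.** *The tables can be chosen with the following two properties.*

*(a) The average of $W\mathcal Y$ over $V^d$ is at most $-\frac12$.*

*(b) For all $(i,j)\in P$, all regular $g$ with fixed set $I$, all nonempty $J\subset E\setminus I$, and all $\varphi:V\to\{\pm1\}$,*
$$\sum_{v\in V}\Big(\Big|\sum_{y\in V}g(y)\varphi(y)\prod_{e\in J}\xi^{ij}_{v,e}(y_e)\Big|-\theta^{|J|}\Big)_+\le\Lambda .$$

*Proof.* Choose all table entries independently and uniformly. For fixed $x$, the vectors $u^{ij}(x)$ are independent and uniform. By Lemma 4.1(a), the average in (a) has expectation $-1$. It is always at least $-pt2^{pt}$, so (a) holds with probability at least $1/(2pt2^{pt})$.

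For (b), fix $(i,j)$ and $J$, and let $l=|J|$. The left side is a convex function of the projection $\sigma$ of the signed measure $g\varphi$ to the coordinates $J$. The vector $\sigma$ is indexed by at most $n$ subwords and lies in the polytope
$$\|\sigma\|_1\le1,\qquad\|\sigma\|_\infty\le H^{-l}.$$
It suffices to treat the vertices of this polytope. Since $H$ is an integer, their entries lie in $\{0,\pm H^{-l}\}$, with at most $H^l$ nonzero. There are at most $(2n+1)^{H^l}\le n^{2H^m}$ vertices.

Fix a vertex and call the inner sums $Z_v$. They are independent and bounded by $1$ in absolute value. Each is a polynomial of degree $l$ in independent signs, with $\mathbb EZ_v^2=\|\sigma\|_2^2\le H^{-l}$. Bonami's inequality with $q=2\lceil\log n\rceil$ gives
$$\|Z_v\|_q\le(q/H)^{l/2}\le\theta^l/2.$$
Hence $|Z_v|>\theta^l$ has probability at most $2^{-q}\le n^{-2}$. The probability that this happens for $\Lambda$ or more values of $v$ is at most $n^\Lambda n^{-2\Lambda}$.

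A union bound shows that (b) fails with probability at most $p2^mn^{-2H^m}$. For large $k$ this is less than $1/(2pt2^{pt})$. ∎

### 4.2. A Nearly Linear Lower Bound

**Proposition 4.4.** *With the tables of Lemma 4.3, the tensor (9) satisfies $\mu_S(\mathcal Y)\ge n/(k\log n)^{O(k)}$.*

*Proof.* Take an nnTD with $r_1,\dots,r_s\le r$. Absorb the other factors into the core, delete zero columns, and normalize the remaining columns to probability distributions. This gives
$$\mathcal Y(x)=\sum_{a=(a_1,\dots,a_s)}G_a(x_{s+1},\dots,x_d)\prod_{i=1}^sf^i_{a_i}(x_i),\qquad G_a\ge0.$$
Draw $(a,x)$ with probability proportional to the summand. Given $a$ and $x_{s+1},\dots,x_d$, the words $x_1,\dots,x_s$ are independent with laws $f^i_{a_i}$. Since $p-1\le\mathcal Y\le pt$, the law of $x$ is at most $2t$ times the uniform law. By Lemma 4.3(a),
$$\mathbb EW\le-\frac1{2pt}.\tag{11}$$
We show that this is impossible when $r$ is small.

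*Step 1: cells.* Put $\delta=\theta^k$. For $j=1,\dots,s$ in turn, we define a cell $C_j\ni x_j$ with fixed set $I_j$. The earlier cells determine $x_{i,e}$ for $i<j$ and $e\in I_i$. Split the words $v\in V$ into classes according to the signs
$$\xi^{ij}_{v,e}(x_{i,e}),\qquad i<j,\ e\in I_i.$$
Apply Lemma 4.2, with a fixed rule for its choices, to the restriction of $f^j_{a_j}$ to each class. Let $C_j$ be the cell containing $x_j$. Stop and declare *failure* if $x_j$ lies in a remainder or if $|I_j|\ge k$.

For given $x_1,\dots,x_{j-1}$, let $a_j$ and the sets $I_1,\dots,I_{j-1}$ vary arbitrarily. List all the regular distributions, with their fixed sets, that this rule produces. The list $\mathcal L_j$ depends only on $x_1,\dots,x_{j-1}$. There are at most $2^{ms}$ choices of sets and $2^{ms}$ classes for each choice, so its length is at most
$$M=r\,4^{ms}H^m/\delta.$$

At step $j$, a remainder is hit with probability at most $\delta$. If $|I_j|\ge k$, the cell is a single word. Then $x_j$ is one of at most $M$ words determined by $x_1,\dots,x_{j-1}$. Comparing with the uniform law gives
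$$\Pr(\text{failure})\le s(\delta+2tM/n).\tag{12}$$

*Step 2: expansion.* On success, condition on the state $\omega=(a,C_1,\dots,C_s,x_{s+1},\dots,x_d)$. Each partition depends on the earlier words only through their cells. Hence $x_1,\dots,x_s$ remain independent, and the law of $x_i$ is a regular distribution from $\mathcal L_i$ with fixed set $I_i$.

Moreover, $u^{ij}_e$ is constant for $e\in I_i$. For $j>s$ this holds because $x_j$ is fixed, and for $j\le s$ it holds by the choice of classes. Expanding each factor of $W$ by Lemma 4.1(b), we obtain
$$\mathbb E[W\mid\omega]=\sum_{\mathbf J}c_{\mathbf J}\,\mathbb E[u_{\mathbf J}\mid\omega],\qquad u_{\mathbf J}=\prod_{(i,j)\in P}\ \prod_{e\in J_{ij}}u^{ij}_e .$$
Here $\mathbf J=(J_{ij})$ ranges over tuples with $J_{ij}\subset E\setminus I_i$. Write $\|\mathbf J\|=\max|J_{ij}|$. Then $\sum|c_{\mathbf J}|\le2^{pt}$, and $|c_{\mathbf J}|\le c_\emptyset$ if $\|\mathbf J\|\le k$.

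*Step 3: decay.* Let $x^{i\to y}$ denote $x$ with $x_i$ replaced by $y$. Define
$$\Delta(x)=\sum_{(i,j)\in P}\ \sum_{(g,I)\in\mathcal L_i}\ \sum_{\mathbf J}\Big(\Big|\sum_yg(y)\,u_{\mathbf J}(x^{i\to y})\Big|-\theta^{|J_{ij}|}\Big)_+,$$
where the last sum runs over all tuples of subsets of $E$ with $\emptyset\ne J_{ij}\subset E\setminus I$.

Fix $(i,j)$ and all words except $x_j$. Because $j>i$, this fixes the list $\mathcal L_i$. Up to a sign independent of $y$,
$$u_{\mathbf J}(x^{i\to y})=\varphi(y)\prod_{e\in J_{ij}}\xi^{ij}_{x_j,e}(y_e),$$
where the sign function $\varphi$ collects the other pairs containing $i$ and does not depend on $x_j$. By Lemma 4.3(b), each such term of $\Delta$ sums to at most $\Lambda$ over $x_j$. Comparing again with the uniform law,
$$\mathbb E\Delta\le2t\,p\,2^{mp}M\Lambda/n.\tag{13}$$

For a nonempty tuple in Step 2, choose a pair with $|J_{ij}|=\|\mathbf J\|$ and average over $x_i$ first. This gives
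$$|\mathbb E[u_{\mathbf J}\mid\omega]|\le\theta^{\|\mathbf J\|}+\mathbb E[\Delta\mid\omega].$$

*Step 4: conclusion.* Since $\|\mathbf J\|\ge\frac1p\sum|J_{ij}|$, we have
$$\sum_{\mathbf J\ne\emptyset}\theta^{\|\mathbf J\|}\le(1+\theta^{1/p})^{mp}-1\le e^{1/2}-1<1.$$
So $c_\emptyset$ absorbs all the terms $|c_{\mathbf J}|\theta^{\|\mathbf J\|}$ with $1\le\|\mathbf J\|\le k$, and
$$\mathbb E[W\mid\omega]\ge-2^{pt}\big(\theta^k+\mathbb E[\Delta\mid\omega]\big).$$
On failure we use $W\ge-2^{pt}$. Combining these bounds with (11), (12) and (13),
$$\frac1{2pt}\le(s+1)2^{pt}\theta^k+2^{O(k)}\frac{M\Lambda}n.$$

Now $2^{pt}\theta^k=\big(2^{t/k}/(2mp)\big)^{pk}$, where $t/k$ is bounded and $m\ge k$. For large $k$, the first term on the right is therefore at most $1/(4pt)$. It follows that $rH^{2m}\theta^{-k}\ge2^{-O(k)}n$. Both $H$ and $1/\theta$ are at most $(k\log n)^{O(1)}$, which proves the claim. ∎

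**Theorem 4.5.** *For every $d\ge3$ there is a constant $C$ with the following property. For every admissible family $\mathcal K$ and all integers $n,k\ge C$, there is a $d$-way tensor $\mathcal X$ of side $n$, with integer entries in $[0,Ck]$, such that*
$$\mu_T(\mathcal X)\le Ck^4n^{3/k}\quad(T\in\mathcal K),\qquad\mu_T(\mathcal X)\ge\frac n{(k\log n)^{Ck}}\quad(T\notin\mathcal K).$$

*Proof.* Apply Lemma 2.5 to the pair sums (9), using (10), Proposition 4.4 and $\nu\le2^d$. ∎

With $k$ fixed, the multiranks are $O(n^{3/k})$, and the lower bound is within a polylogarithmic factor of the trivial upper bound $n$. Letting $k$ grow gives the classification announced in the Introduction.

**Corollary 4.6.** *Fix $d\ge3$.*

*(a) Let $\mathcal X_n$ be nonnegative $d$-way tensors of side $n$ whose nonnegative multiranks are at most $(\log n)^{O(1)}$. The sets $T$ with $\mu_T(\mathcal X_n)\le(\log n)^{O(1)}$ form either an admissible family or the family of all subsets of $[d]$.*

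*(b) For every admissible $\mathcal K$, every $0<\varepsilon<1$ and all large $n$, there is a nonnegative $d$-way tensor of side $n$ with*
$$\mu_T\le(\log n)^{O(1/\varepsilon)}\quad(T\in\mathcal K),\qquad\mu_T\ge n^{1-\varepsilon}\quad(T\notin\mathcal K).$$

*Proof.* Part (a) follows from Proposition 2.3. For (b), take $k=\lfloor\varepsilon\log n/(2C\log\log n)\rfloor$ in Theorem 4.5. For large $n$, we have $(k\log n)^{Ck}\le n^\varepsilon$ and $n^{3/k}\le(\log n)^{12C/\varepsilon}$. ∎

For $d=3$, any one mode of these tensors can be compressed to polylogarithmic size. Yet every nnTD has two core dimensions of at least $n^{1-\varepsilon}$, and the nonnegative rank is at least $n^{1-\varepsilon}$. The bounds hold whether or not the core preserves the nonnegative rank, so they apply to every exact nnCANDELINC model. We do not know whether a bounded nonnegative multirank larger than three can force an exponent above $1/2$.

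## Appendix A. Notation and Operations

We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. Logarithms are to base two, and implied constants depend only on $d$. A scalar is subtracted from a matrix entrywise. A tensor has *side* $n$ if all its modes have size $n$.

The columns of $\operatorname{unfold}_i(\mathcal X)$ are the mode-$i$ fibers of $\mathcal X$, and $\times_iF$ applies $F$ to each such fiber. A *direct sum* places tensors on disjoint index sets in every mode, with zeros elsewhere. The nonnegative rank, $\operatorname{rank}_+$, of a matrix or tensor is the least number of nonnegative rank-one terms that sum to it.

## Appendix B. Standard Facts

*Closedness.* The matrices of a given size with nonnegative rank at most $r$ form a closed set [15].

*Farkas' lemma.* The system $F^\top c\ge0$, $U^\top c=b$ is infeasible exactly when there are $\ell$ and $\lambda\ge0$ with $U\ell=F\lambda$ and $\ell^\top b<0$. An affine function that is nonnegative on a nonempty polyhedron $\{f_1\ge0,\dots,f_q\ge0\}$ is a nonnegative combination of $1,f_1,\dots,f_q$.

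*Expanders.* There is $0<h\le1$ such that, for all large even $t$, some cubic graph on $t$ vertices has $|\partial A|\ge h|A|$ whenever $|A|\le t/2$ [16].

*Bonami's inequality.* A polynomial $Z$ of degree at most $l$ in independent uniform signs satisfies $\|Z\|_q\le(q-1)^{l/2}\|Z\|_2$ for $q\ge2$ [17, Chapter 9].
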